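# A Two-Thirds Law for Keyless Covert Communication Over MACs Under Trace Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the single-letter covertness constraint used by ZivariFard and Wang for multiple-access channels (MACs) can be relaxed when covertness is measured in trace distance. For every $S\ge3$ and $1/2<\gamma<(2S-2)/(3S-2)$, we construct a classical memoryless MAC with finite alphabets, $S$ independent transmitters, and strictly positive transition probabilities to the warden. Its covert throughput is $\Theta(\sqrt n)$ under a relative entropy constraint, but $\Omega(n^\gamma)$ under vanishing trace distance. The encoders use private randomness and no key. The covertness metric can therefore change the exponent of the throughput.

We also show that the limiting exponent $2/3$ is optimal. Consider a finite classical-quantum MAC with private messages, possibly with helpers that know all messages, whose single-letter sum-rate bound grows at most linearly as the covertness constraint is relaxed. If the error probability and the normalized trace distance are bounded by constants that sum to less than one, the throughput exceeds $n$ times the unrelaxed bound by at most $O(n^{2/3}\log n)$. For an arbitrary assignment of $S$ messages to the transmitters, we prove the same converse with exponent $1-1/(2S)$.

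## I. Introduction

In covert communication, a warden should be unable to tell whether a transmission is taking place. Over most point-to-point channels, this limits the throughput of $n$ channel uses to order $\sqrt n$ [2]–[4]. The same law holds for non-degenerate binary-input MACs under a relative entropy constraint [5]. ZivariFard and Wang [1] showed that transmitters with general message sets can reach positive rates without a key. Their regions range over inputs whose single-letter state at the warden equals the innocent state, $\rho_E=\rho_0$. The feasibility of this equation is studied further in [6].

Covertness is defined in [1] by the trace distance, which determines the warden's optimal error probability, while the converse there passes through the relative entropy. A bounded relative entropy forces $\rho_E=\rho_0$ to hold within $O(n^{-1/2})$, on average over the channel uses. It is natural to expect the same tolerance under trace distance. Indeed, for binary-input point-to-point channels [7], [9] and for Gaussian multi-antenna channels [8], the metric affects the constant in front of $\sqrt n$ but not the order.

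We show that this expectation fails for MACs, and we determine the worst-case tolerance for private messages. It is $n^{-1/3}$, up to sub-polynomial factors.

- Theorem 1 gives classical MACs on which the region of [1] contains no positive rate and the square-root law holds under relative entropy. Under vanishing trace distance, keyless codes with private randomness send $\Omega(n^\gamma)$ nats over these channels. Three transmitters suffice for $\gamma>1/2$, and $\gamma$ approaches $2/3$ as their number grows. At positive rates, the same gain appears as a second-order term.
- Theorem 2 gives the matching tolerance $n^{-1/3}$, with a remainder $O(n^{2/3}\log n)$. It covers every finite classical-quantum MAC with private messages and fully informed helpers.
- Theorem 3 gives the tolerance $n^{-1/(2S)}$ for finite classical-quantum MACs with general message sets. We do not know whether it is tight.

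Our channels penalize *collisions*, in which all transmitters raise a flag at once. Sending $n\eta$ nats forces a collision probability of order $\eta$ per channel use, and a relative entropy constraint then requires $\eta=O(n^{-1/2})$. If the transmitters raise their flags in long bursts, the expected number of collisions is unchanged, yet with high probability there is none. The difficulty is to hide the bursts. We cancel their temporal correlations, to any fixed order, with a bilinear signal whose mean cannot be shifted unnoticed.

The closest earlier observation is in [5, Sec. IV], where it is noted that a first-order cancellation among users allows a throughput approaching $n^{2/3}$ under relative entropy. That gain is visible in the single-letter bound, and the regularity condition of Section II excludes it. Our gain is absent from the single-letter bound and is impossible under relative entropy. To our knowledge, the two metrics have not previously been shown to give different exponents on a finite memoryless channel whose warden has full support.

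Several ingredients have known origins. The bilinear signal is modeled on the cross-guessing strategy in Feige's example on parallel repetition [15]. We round Gaussians to bits as in [16], and we draw the bursts by Skorokhod's embedding in Brownian motion. The converse uses the wringing method of Dueck and Ahlswede [10], [11], in the form due to Kosut [12]. For general message sets, we use Erdős's box argument [13] and a sampling step similar to that of [14].

*Notation:* Logarithms are natural, $[n]\triangleq\{1,\dots,n\}$, and $\mathbb D$ is the relative entropy. The trace norm, or the $\ell_1$ norm of a distribution, is $\|\cdot\|_1$. The letter $c$ denotes a positive constant, independent of $n$ and of the code, that may change from line to line.

Section II states the problem and Section III defines the channels. Section IV contains the main results, Section V treats general message sets, and Section VI gives a small example. The longer proofs are in the appendices.

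## II. Problem Statement

### A. Codes and Covertness Constraints

A finite classical-quantum MAC has $T$ transmitters with finite alphabets. It maps $x\in\mathcal X\triangleq\prod_t\mathcal X_t$ to a finite-dimensional state $\rho_{BE|x}$, where $B$ goes to the receiver and $E$ to the warden. A fixed innocent input induces the state $\rho_0$ at the warden. For an input distribution $P$, the average output states are $\rho_B(P)$ and $\rho_E(P)$.

There are $S$ independent uniform messages $M_s\in\mathcal M_s$. Transmitter $t$ knows those indexed by a non-empty set $\mathcal I_t\subseteq[S]$. We speak of *private messages with helpers* if $\mathcal I_t=\{t\}$ for $t\le S$ and $\mathcal I_t=[S]$ for $t>S$. This includes the ordinary MAC, for which $T=S$, and the helper model of [1, Sec. VI].

**Definition 1.** A code of length $n$ consists of a stochastic map from $M_{\mathcal I_t}$ to $\mathcal X_t^n$ for each $t$, and a decoding measurement $\{\Lambda_{\mathbf m}\}$ on $B^n$ indexed by $\mathbf m\in\mathcal M\triangleq\prod_s\mathcal M_s$. The encoders randomize independently, and there is no key. The throughput is $\log|\mathcal M|$.

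Let $\hat\rho_{E^n}$ be the state that the code induces at the warden. Among codes with average error probability at most $\epsilon$, let $L_{\rm tr}(n,\epsilon,\delta)$ and $L_{\rm re}(n,\epsilon,\delta)$ be the largest throughputs under the respective constraints
$$\tfrac12\big\|\hat\rho_{E^n}-\rho_0^{\otimes n}\big\|_1\le\delta,\qquad \mathbb D\big(\hat\rho_{E^n}\big\|\rho_0^{\otimes n}\big)\le\delta .$$

### B. The Single-Letter Bound

Let $\mathcal P$ be the set of distributions of $(f_t(U_{\mathcal I_t}))_{t\in[T]}$, where $U_1,\dots,U_S$ are independent finite random variables and the $f_t$ are arbitrary maps. For private messages with helpers, $\mathcal P$ consists of all distributions under which $X_1,\dots,X_S$ are independent. Define
$$\Phi(\Delta)\triangleq\sup\Big\{\sum_j\lambda_jI(X;B)_{P_j}:\ \sum_j\lambda_j\|\rho_E(P_j)-\rho_0\|_1\le\Delta\Big\},$$
where $P_j\in\mathcal P$ and $(\lambda_j)$ is a finite probability vector. Every sum rate in the region of [1, Theorem 3] is at most $\Phi(0)$.

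The input distribution $P_i$ of a code at time $i$ belongs to $\mathcal P$. Under the relative entropy constraint, superadditivity gives $\sum_i\mathbb D(\rho_E(P_i)\|\rho_0)\le\delta$. By Pinsker's inequality,
$$\sum_{i=1}^n\|\rho_E(P_i)-\rho_0\|_1\le\sqrt{2\delta n}.\tag{1}$$
Fano's inequality and the Holevo bound then give
$$(1-\epsilon)L_{\rm re}(n,\epsilon,\delta)\le n\Phi\big(\sqrt{2\delta/n}\big)+\log2.\tag{2}$$

**Definition 2.** A MAC is *regular* if $\Phi(\Delta)\le\Phi(0)+c\Delta$ for some $c$ and all $\Delta\ge0$.

By (2), a regular MAC with $\Phi(0)=0$ has throughput $O(\sqrt n)$ under relative entropy.

## III. A MAC with Collisions

Fix integers $S\ge3$, $k\ge0$, and $q\ge1$. For $k\ge1$, let $\Gamma$ be the real $k\times k$ companion matrix with $\det(I-z\Gamma)=\sum_{j=0}^kz^j/j!$. Taking logarithms gives $-\sum_{j\ge1}\operatorname{Tr}(\Gamma^j)z^j/j=z+O(z^{k+1})$. Hence
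$$\operatorname{Tr}\Gamma=-1,\qquad\operatorname{Tr}\Gamma^j=0\quad(2\le j\le k).\tag{3}$$

The classical channel $\mathcal N_{S,k,q}$ has $S$ transmitters with private messages, indexed modulo $S$. An input of Transmitter $s$ consists of
$$u_s,a_s,b_s\in\{0,1\},\qquad v_s,\hat v_s,w_{s-1},\hat w_{s-1}\in\{-1,0,1\}^k.$$
Transmitter 1 also inputs a symbol of $\{0,\dots,q-1\}$. The innocent input is all zero. For $k=0$, the vector inputs are absent.

The receiver observes the $q$-ary symbol without noise. It also observes each $u_s$ through an independent binary symmetric channel with crossover probability $1/10$.

To define the warden's channel, set
$$h\triangleq\prod_ta_t,\qquad e_s\triangleq u_s-\prod_tb_t,\qquad g_s\triangleq(a_s-b_s)\prod_{t\ne s}b_t+v_s^\top\Gamma\hat w_s+w_s^\top\hat v_s .$$
Let $\phi_1,\dots,\phi_d$ list $h$, all $e_s$, all $g_s$, and all coordinates of the $v_s$ and $w_s$. Thus $d=1+2S+2kS\ge7$. Each $\phi_\ell$ is affine in each scalar input coordinate. Choose $\theta\in(0,1/2]$ such that $\theta|\phi_\ell|\le1/2$ whenever these coordinates lie in $[-1,1]$. The warden observes $(\ell,z)\in[d]\times\{\pm1\}$ with probability
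$$Q_x(\ell,z)\triangleq\frac{1+\theta z\phi_\ell(x)}{2d}\ \ge\ \frac1{4d}.\tag{4}$$
In words, it sees one noisy bit about one randomly selected statistic. The innocent distribution $Q_0$ is uniform.

**Lemma 1.** For every product input distribution $P$ on $\mathcal N_{S,k,q}$, the warden's output distribution $Q_P$ satisfies $\sum_s\mathbb E_P[u_s]\le c\|Q_P-Q_0\|_1$.

*Proof.* Write a bar for $\mathbb E_P$, and let $\Delta\triangleq\max_\ell|\bar\phi_\ell|\le(d/\theta)\|Q_P-Q_0\|_1$. The pairs $(v_s,\hat v_s)$ and $(w_s,\hat w_s)$ belong to different transmitters. The two bilinear terms of $g_s$ therefore have total mean $\bar v_s^\top\Gamma\,\mathbb E\hat w_s+\bar w_s^\top\mathbb E\hat v_s$. Every coordinate of $\bar v_s$ and $\bar w_s$ is at most $\Delta$ in absolute value. Hence, for a constant $c_1$,
$$|\bar a_s-\bar b_s|\prod_{t\ne s}\bar b_t\le c_1\Delta .$$
If $\prod_t\bar b_t>2c_1\Delta$, this gives $\bar a_s\ge\bar b_s/2$ for every $s$, so $\prod_t\bar b_t\le2^S\bar h\le2^S\Delta$. In either case $\prod_t\bar b_t\le c\Delta$. Finally, $\bar u_s=\bar e_s+\prod_t\bar b_t$. ∎

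## IV. Main Results

### A. Separation of the Two Metrics

**Theorem 1.** Let $S\ge3$, $q\ge1$, and $\frac12<\gamma<\frac{2S-2}{3S-2}$. Put $\kappa\triangleq(1-\gamma)(3-2/S)-1>0$ and $k\triangleq\lceil1/\kappa\rceil$. The channel $\mathcal N_{S,k,q}$ has the following properties.

1. It is regular, and $\Phi(0)=\log q$.
2. For all fixed $\epsilon\in(0,1)$ and $\delta>0$,
$$L_{\rm re}(n,\epsilon,\delta)=n\log q+\Theta(\sqrt n).$$
3. There is a sequence of codes with vanishing error probability and $\|\hat\rho_{E^n}-\rho_0^{\otimes n}\|_1\to0$ whose throughput is
$$n\log q+\Omega(n^\gamma).$$
In these codes, every transmitter sends $\Omega(n^\gamma)$ nats.

Theorem 1 is proved in Appendix A.

**Remark 1 (Origin of the Exponent).** The messages are carried by codewords $u_s$ of density $\eta$. Their effect on $e_s$ is canceled by independent bits $b_s$ of density $\eta^{1/S}$. The statistics $g_s$ then force the flags $a_s$ to have the same density.

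To avoid collisions, each transmitter keeps the bias of its flag constant over blocks of length $m\gg n\eta$. A burst shifts $g_s$ by about $\beta=\eta^{1-1/S}$, and this shift can be hidden as long as $m\beta^2$ is polynomially small. The two conditions meet at $n\eta^{3-2/S}=1$.

### B. A Matching Converse

**Theorem 2.** Consider a finite classical-quantum MAC with private messages and helpers, and fix $\epsilon,\delta\ge0$ with $\epsilon+\delta<1$. There is a constant $c$ such that, for all large $n$,
$$L_{\rm tr}(n,\epsilon,\delta)\le n\Phi\big(cn^{-1/3}\big)+cn^{2/3}\log n .$$

Theorem 2 is proved in Appendix C.

**Corollary 1 (Two-Thirds Law).** Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$. Then
$$\sup\ \limsup_{n\to\infty}\frac{\log\max\{1,\ L_{\rm tr}(n,\epsilon,\delta)-n\Phi(0)\}}{\log n}=\frac23,$$
where the supremum is over regular finite classical-quantum MACs with private messages and helpers, with any number of transmitters. The value is unchanged if the supremum is restricted to classical channels without helpers and with $\Phi(0)=0$.

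*Proof.* Theorem 2 and regularity give the upper bound. Theorem 1 with $q=1$ and $S\to\infty$ gives the lower bound. ∎

**Remark 2 (Relation to the Converse of [1]).** The converse in [1] bounds the relative entropy by the squared trace distance divided by the least eigenvalue of $\rho_0^{\otimes n}$, which is exponentially small. Theorem 1 shows that no better reduction between the metrics can preserve the order of the throughput, even if it modifies the code. Theorem 2 avoids this reduction and needs no assumption on the rank of $\rho_0$. Our gains are sublinear and do not contradict any first-order statement of [1].

## V. MAC with General Message Sets

The proof of Theorem 2 uses the fact that fixing the inputs of the private transmitters restricts their messages and randomness to a product set. This fails for general message sets, for example when three transmitters each know two of three messages. A weaker tolerance still holds.

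**Theorem 3.** Consider a finite classical-quantum MAC with an arbitrary assignment of $S$ messages, and fix $\epsilon,\delta\ge0$ with $\epsilon+\delta<1$. There is a constant $c$ such that, for all large $n$,
$$L_{\rm tr}(n,\epsilon,\delta)\le n\Phi\big(cn^{-1/(2S)}\big)+cn^{1-1/(2S)}\log n .$$

Theorem 3 is proved in Appendix D. For a regular channel, it bounds the excess over $n\Phi(0)$ by $O(n^{1-1/(2S)}\log n)$.

## VI. Example: Three Transmitters

Bursts alone already separate the metrics. Consider $\mathcal N_{3,0,1}$ with $\theta=1/4$. Each transmitter inputs three bits, and the warden has 14 output symbols.

**Proposition 1.** For fixed $\epsilon,\delta\in(0,1)$, the channel $\mathcal N_{3,0,1}$ has $L_{\rm re}(n,\epsilon,\delta)=\Theta(\sqrt n)$ and $L_{\rm tr}(n,\epsilon,\delta)=\Omega(n^{7/13})$.

*Proof.* The relative entropy analysis of Appendix A-D holds for every $k\ge0$. For the trace distance, fix a small $\lambda>0$. Use the scheme of Appendix A without Gaussian variables, with
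$$p=(\lambda/n)^{2/13},\quad\eta=p^3,\quad\beta=p^2,\quad N=\lfloor\lambda/\eta\rfloor,\quad\alpha_s\sim\mathrm{Bernoulli}(p).$$
For large $n$, we have $m\le2n\eta/\lambda$ and $m\beta^2\le1$. The moments in (7) are now $\Psi_I=\beta^{|I|}\mathbb E(\alpha_s-p)^{|I|}$. They vanish for $|I|=1$, and $|\Psi_I|\le p\beta^{|I|}$ for $|I|\ge2$. Therefore
$$N\sum_{I\ne\emptyset}\Psi_I^2\le Np^2(m\beta^2)^2\le2n^2p^{13}/\lambda=2\lambda .$$
By (9), $\|F\|_2^{2N}\le e^{6\lambda}$. A block has a collision with probability $\eta$, so $\|F_*-F\|_1\le2\eta$. The right-hand side of (11) is thus at most $2\lambda e^{3\lambda}+(e^{6\lambda}-1)^{1/2}$, which is below $\delta$ for small $\lambda$. The throughput is $\Omega(n\eta)=\Omega(n^{7/13})$. ∎

## VII. Conclusions

Under trace distance, independent transmitters can violate the constraint $\rho_E=\rho_0$ by far more than $n^{-1/2}$ per channel use. For regular MACs with private messages and helpers, the supremum of the exponent of the resulting gain is $2/3$.

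Our channels are built for this purpose, and they approach $2/3$ only as the number of transmitters grows. We have not determined the optimal exponent for a fixed number of transmitters, nor whether two transmitters can separate the exponents. The optimal exponent for general message sets, and for quantum inputs entangled across channel uses, also remains open.

## Appendix A: Proof of Theorem 1

Throughout, $n$ is large. Set
$$\eta\triangleq n^{\gamma-1},\quad p\triangleq\eta^{1/S},\quad\beta\triangleq p^{S-1},\quad N\triangleq\Big\lfloor\frac1{\eta\log n}\Big\rfloor,\quad m\triangleq\Big\lfloor\frac nN\Big\rfloor,\quad\tau_0\triangleq\lceil\log^2n\rceil .$$
Then $n'\triangleq Nm\ge n/2$ and $m\beta^2\le2n^{-\kappa}\log n$.

There is an absolute constant $c_0$ such that a uniformly random $A\in\{\pm1\}^{m\times m}$ has operator norm $\|A\|\le c_0\sqrt m$ with probability at least $3/4$ [17, Theorem 4.4.5]. We use a fixed, public matrix $A$ with this norm bound, chosen in Lemma 2 below. Define $\zeta>0$ by
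$$\zeta^4\triangleq\tfrac12c_0^2m\beta^2\tau_0=O(n^{-\kappa}\log^3n).\tag{5}$$

### A. Codebook Generation and Encoding

The $q$-ary input carries $n\log q$ nats and does not affect the warden, so we ignore it. All other inputs are zero after time $n'$.

For each $s$, draw $M\triangleq\lceil e^{n'\eta/5}\rceil$ codewords of length $n'$ with i.i.d. Bernoulli$(\eta)$ entries. Transmitter $s$ sends the codeword of its message on $u_s$.

The remaining inputs are generated by private randomness, independently in $N$ blocks of length $m$. In each block, the following *hidden variables* are drawn, independently for each $s$. We omit the index $s$ when it is clear.

- Transmitter $s$ runs a standard Brownian motion from $p$ until it hits $\{0,1\}$ or time $\tau_0$ elapses. Let $\tau$ be the stopping time, $\alpha\in[0,1]$ the final value, and $\xi\triangleq\alpha-p$.
- Transmitter $s$ independently draws centered, jointly Gaussian vectors $V_i,\hat V_i\in\mathbb R^k$ for $i\in[m]$. The $V_i$ are i.i.d. standard, the $\hat V_i$ are i.i.d. standard, and
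$$\mathbb E[V_i\hat V_j^\top]=\frac{A_{ij}}{c_0\sqrt m}\,I_k.$$
This is a valid covariance because $\|A\|\le c_0\sqrt m$.
- Transmitter $s+1$ draws an independent copy $(\hat W,W)$ of $(V,\hat V)$, in this order.

Given the hidden variables, all remaining scalar inputs are independent. At time $i$ of the block, $a_s$ has mean $\alpha$ and $b_s$ has mean $p$. The vectors $v_s,\hat v_s,w_s,\hat w_s$ have $\pm1$ entries with respective means
$$\zeta V_i,\qquad\zeta(\tau/\tau_0)\hat V_i,\qquad\zeta W_i,\qquad\zeta\hat W_i,$$
where each entry is clipped to $[-1,1]$. Every transmitter uses only its own randomness.

### B. Decoding and Error Probability Analysis

The receiver decodes each message by maximum likelihood. The Bhattacharyya coefficient of its binary channel is $3/5$. Averaged over the codebooks, the error probability is at most
$$SM\big(1-\tfrac45\eta(1-\eta)\big)^{n'}\le SMe^{-2n'\eta/5}\to0 .$$

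### C. Covertness Analysis

*Step 1: Replacing the codewords.* Fix $s$, and condition on all inputs other than the sequence $u_s$. Let $\bar Q_i$ be the warden's distribution at time $i$ when $u_s$ is Bernoulli$(\eta)$. By (4), flipping $u_s$ changes two output probabilities, each by $\theta/(2d)$. Hence
$$\mathbb E_{u_s}\chi^2(Q_x\|\bar Q_i)\le2\eta\Big(\frac\theta{2d}\Big)^24d\le\frac\eta{14}.$$
The codewords are independent. The expected $\chi^2$ divergence of the codebook's output from $\bigotimes_i\bar Q_i$ is therefore at most $M^{-1}(1+\eta/14)^{n'}$, which tends to zero.

Use $\|\cdot\|_1\le\sqrt{\chi^2}$, remove the conditioning by convexity, and repeat for $s=1,\dots,S$. Replacing all codewords by i.i.d. Bernoulli$(\eta)$ sequences thus changes the warden's distribution by $o(1)$ in expected $\ell_1$ distance. We make this replacement from now on. The blocks are then i.i.d.

*Step 2: An ideal density for one block.* Norms of functions are taken with respect to $Q_0^{\otimes m}$. Since the $\phi_\ell$ are affine in each coordinate, the output of a block has density
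$$F_*(\ell^m,z^m)=\mathbb E\prod_{i=1}^m(1+\theta z_i\psi^*_{\ell_i,i}).$$
Here $\psi^*_{\ell,i}$ is $\phi_\ell$ evaluated at the conditional means of the inputs at time $i$, and the expectation is over the hidden variables. For $e_s$, this value is $\eta-p^S=0$.

Define $\psi_{\ell,i}$ in the same way, but without clipping, and with the value of $h$ replaced by zero. The value of $g_s$ is then $\beta\xi+R_i$, where
$$R_i\triangleq\zeta^2\big(V_i^\top\Gamma\hat W_i+(\tau/\tau_0)W_i^\top\hat V_i\big).\tag{6}$$
Let $F\triangleq\mathbb E\prod_i(1+\theta z_i\psi_{\ell_i,i})$. This function has mean one, although it may take negative values. For $I\subseteq[m]$, put
$$\Psi_I\triangleq\mathbb E\prod_{i\in I}(\beta\xi+R_i).\tag{7}$$

**Lemma 2.** Let $I,K,K'\subseteq[m]$ be disjoint, with $K\cup K'\ne\emptyset$. Multiply $\prod_{i\in I}(\beta\xi+R_i)$ by one coordinate of $V_i$ for each $i\in K$ and one coordinate of $W_i$ for each $i\in K'$. The result has mean zero. Moreover, $A$ can be chosen so that $\|A\|\le c_0\sqrt m$ and
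$$\sum_{I\ne\emptyset}\Psi_I^2=o(n^{-2}).\tag{8}$$

Lemma 2 is proved in Appendix B. It gives
$$\|F\|_2^2\overset{(a)}=\sum_{I\subseteq[m]}\ \sum_{\ell\in[d]^I}\Big(\frac{\theta^2}d\Big)^{|I|}\Big(\mathbb E\prod_{i\in I}\psi_{\ell_i,i}\Big)^2\overset{(b)}\le\Big(\sum_{I\subseteq[m]}\Psi_I^2\Big)^S,\tag{9}$$
where

- $(a)$ is Parseval's identity in $z^m$, averaged over $\ell^m$;
- $(b)$ holds because the expectation factorizes over $s$, and vanishes by Lemma 2 unless every selected statistic is one of the $g_s$. We then use $\theta^2/d\le1$ and drop the requirement that the index sets for different $s$ be disjoint.

By (8), $\|F\|_2^{2N}=1+o(1)$.

*Step 3: Collisions and clipping.* Call it a collision if $\alpha_s>0$ for every $s$. Since $\mathbb E\alpha=p$, we have $\mathbb P\{\alpha=1\}\le p$. In each unit of time, Brownian motion stays in a given unit interval with probability at most $1/2$. Hence $\mathbb P\{\alpha>0\}\le p+2^{-\tau_0}\le2p$, and a collision has probability at most $2^S\eta$.

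Let $\Pi\triangleq\prod_G\max\{1,\zeta|G|\}$, where $G$ ranges over the $4kSm$ Gaussian coordinates of the block. If $\Pi=1$ and there is no collision, then $\psi^*=\psi$.

An affine function bounded in absolute value by $1$ on $[-1,1]$ is bounded by $\max\{1,|y|\}$ at any $y$. Apply this coordinate by coordinate to $\theta\phi_\ell$, and use $\mathbb E_z|1+zy|=\max\{1,|y|\}$. For fixed hidden variables, the integrand of $F$ therefore has $L^1$ norm at most $\Pi$. The integrand of $F_*$ has norm one.

The Gaussian coordinates form $4kS$ families, each consisting of $m$ independent standard variables. By Hölder's inequality,
$$\mathbb E\Pi^2\le\big(\mathbb E\max\{1,\zeta|G|\}^{8kS}\big)^m=1+o(1),$$
since $\zeta^{-2}\ge n^{\kappa/3}$ by (5). Also, $\mathbb P\{\Pi>1\}\le8kSm\,e^{-1/(2\zeta^2)}$. It follows that
$$\|F_*-F\|_1\le2^{S+1}\eta+2\sqrt{\mathbb E\Pi^2\ \mathbb P\{\Pi>1\}}=2^{S+1}\eta+o(1/n).\tag{10}$$

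*Step 4: All blocks.* Replacing $F_*$ by $F$ one block at a time gives
$$\|F_*^{\otimes N}-1\|_1\le N\|F_*-F\|_1\|F\|_2^N+\big(\|F\|_2^{2N}-1\big)^{1/2}.\tag{11}$$
This tends to zero by (8)–(10), because $N\eta\le1/\log n$. By Markov's inequality, there are codebooks for which both the error probability and the distance in Step 1 vanish. This proves part 3.

### D. The Single-Letter Bound and the Relative Entropy Constraint

Let $P_0$ be the receiver's output distribution when all $u_s$ are zero and the $q$-ary symbol is uniform. The receiver's likelihood ratio with respect to $P_0$ is at most $q\,9^{\sum_su_s}$. Hence $I(X;B)_P\le\log q+\log9\cdot\sum_s\mathbb E_Pu_s$. Lemma 1 gives $\Phi(\Delta)\le\log q+c\Delta$, and the $q$-ary input alone attains $\log q$. This proves part 1.

Now consider any code that satisfies the relative entropy constraint. By (1) and Lemma 1, the sequences $u_s$ have expected total weight $O(\sqrt n)$. With probability at least $(1+\epsilon)/2$, this weight is at most $c\sqrt n$. Intersecting with the event of correct decoding and using the likelihood ratio bound,
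$$\frac{1-\epsilon}2\le\frac{q^n9^{c\sqrt n}}{|\mathcal M|}\sum_{\mathbf m}P_0^{\otimes n}\{\text{the decoder outputs }\mathbf m\}=\frac{q^n9^{c\sqrt n}}{|\mathcal M|}.$$
This is the upper bound in part 2.

For the lower bound, use only $u_1$ and the $q$-ary input. Let $\eta_0\triangleq\sqrt{\log(1+\delta/3)/n}$, and draw $M_0\triangleq\lceil e^{n\eta_0/5}\rceil$ codewords with i.i.d. Bernoulli$(\eta_0)$ entries. The expected error probability vanishes as in Appendix A-B. For such inputs,
$$\sum_{\ell,z}\frac{Q_x(\ell,z)Q_{x'}(\ell,z)}{Q_0(\ell,z)}=1+\frac{\theta^2u_1u_1'}d .$$
The expected $\chi^2$ divergence from $Q_0^{\otimes n}$ is therefore at most
$$M_0^{-1}e^{n\eta_0/28}+e^{n\eta_0^2}-1=\delta/3+o(1).$$
Markov's inequality and $\mathbb D\le\chi^2$ complete the proof. ∎

## Appendix B: Proof of Lemma 2

*Mixed moments.* Condition on $(\xi,\tau)$ and expand the product. In a given term, let $J_1$ be the set of indices that select $V_i^\top\Gamma\hat W_i$ in (6), and let $J_2$ be the set that select $W_i^\top\hat V_i$.

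By Wick's formula, the mean of a product of centered Gaussians is the sum, over all pairings, of the products of the covariances. Within each of the families $V,\hat V,W,\hat W$, the variables that occur have distinct time indices and are uncorrelated. A nonzero pairing must therefore match each $V$ with a $\hat V$, and each $W$ with a $\hat W$. This requires
$$|J_1|+|K|=|J_2|,\qquad|J_2|+|K'|=|J_1|,$$
which forces $K=K'=\emptyset$. The first claim follows.

*A formula for $\Psi_I$.* By the same argument, $\prod_{i\in J}R_i$ has conditional mean zero when $|J|$ is odd. For $|J|=2j$, Wick's formula and (5) give
$$\mathbb E\Big[\prod_{i\in J}R_i\,\Big|\,\xi,\tau\Big]=\Big(\frac{\beta^2\tau}2\Big)^j\Omega_J,$$
where
$$\Omega_J\triangleq\sum_{\substack{J=J_1\sqcup J_2\\|J_1|=j}}\ \sum_{\pi,\pi'}\ \prod_{i\in J_1}A_{i\pi(i)}A_{i\pi'(i)}\prod_C\operatorname{Tr}\Gamma^{|C|},\qquad\Omega_\emptyset\triangleq1.$$
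Here $\pi,\pi'$ range over the bijections $J_1\to J_2$, and $C$ ranges over the cycles of $\pi'\pi^{-1}$. The bijections pair $V_i$ with $\hat V_{\pi(i)}$ and $\hat W_i$ with $W_{\pi'(i)}$. Summing the vector coordinates along a cycle produces the trace. Thus, for $|I|=r$,
$$\Psi_I=\beta^r\sum_{0\le j\le r/2}\mathbb E\big[\xi^{r-2j}(\tau/2)^j\big]\sum_{J\subseteq I,\ |J|=2j}\Omega_J.\tag{12}$$

*Low orders.* If $j\le k$, then (3) eliminates every term with $\pi\ne\pi'$. Hence $\Omega_J=(-1)^j(2j)!/j!$. For $r\le2k+1$, equation (12) becomes
$$\Psi_I=\beta^r\,\mathbb E\sum_{0\le j\le r/2}\frac{r!}{(r-2j)!\,j!}\,\xi^{r-2j}\Big(-\frac\tau2\Big)^j=\beta^r\frac{d^r}{d\lambda^r}\,\mathbb E\,e^{\lambda\xi-\lambda^2\tau/2}\Big|_{\lambda=0}.$$
The stopping time is bounded, so optional stopping shows that the last expectation equals one for every $\lambda$. Therefore $\Psi_I=0$ for $1\le|I|\le2k+1$.

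*High orders.* Regard (12) as a polynomial in $A$, and let $A$ be uniform over all sign matrices. Fix $J_1,J_2$ of size $j\ge1$. A quadruple of bijections $\pi_1,\dots,\pi_4$ contributes to the second moment of the inner sum in $\Omega_J$ only if it uses every entry of $A$ an even number of times. We count these quadruples.

Suppose that $\pi_1$ and $\pi_2$ agree at exactly $f$ indices. There are at most $j!\binom jf(j-f)!=(j!)^2/f!$ such pairs. Wherever they disagree, we need $\{\pi_3(i),\pi_4(i)\}=\{\pi_1(i),\pi_2(i)\}$, which leaves at most $2^{j-f}$ choices. At the other indices, we need $\pi_3=\pi_4$, which leaves at most $f!$ choices. The total count is at most
$$(j!)^2\sum_{f=0}^j2^{j-f}\le4^j(j!)^2 .$$

Let $c_\Gamma\triangleq k\|\Gamma\|\ge1$. Each product of traces is at most $c_\Gamma^j$ in absolute value. By Minkowski's inequality and $\binom{2j}j\le4^j$,
$$(\mathbb E_A\Omega_J^2)^{1/2}\le\binom{2j}j(2c_\Gamma)^jj!\le(4c_\Gamma)^j\sqrt{(2j)!}\,.$$
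In (12), we have $|\xi|\le1$ and $\tau\le\tau_0$, and there are at most $2^r$ sets $J$. Hence $\mathbb E_A\Psi_I^2\le(8c_\Gamma\tau_0\beta^2)^r\,r!$. There are at most $m^r/r!$ sets $I$ of size $r$, so
$$\mathbb E_A\sum_{I\ne\emptyset}\Psi_I^2\le\sum_{r\ge2k+2}(8c_\Gamma\tau_0m\beta^2)^r=O\big((n^{-\kappa}\log^3n)^{2k+2}\big)=o(n^{-2}),$$
where the last step uses $k\kappa\ge1$. With probability at least $1/2$, the sum is at most twice its mean. With probability at least $3/4$, $\|A\|\le c_0\sqrt m$. Some $A$ satisfies both conditions. ∎

## Appendix C: Proof of Theorem 2

Fix a code, for now with an arbitrary message assignment. A stochastic encoder on finite sets is a finite mixture of deterministic encoders. Attach the random seed of Transmitter $t$ to one message in $\mathcal I_t$, and let $\omega_s$ consist of $M_s$ and the seeds attached to it.

Then $\omega=(\omega_1,\dots,\omega_S)$ has a product distribution $\mu$ on a finite set, and the input of Transmitter $t$ is a function of $\omega_{\mathcal I_t}$. Write $\mathbf m(\omega)$ for the message tuple and $x_i(\omega)\in\mathcal X$ for the input at time $i$. If $\omega$ has distribution $\nu$, let $\nu_i$ be the distribution of $x_i(\omega)$. Put $p_0\triangleq(1-\epsilon-\delta)/3$.

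**Lemma 3.** There is a set $\mathcal G$ with $\mu(\mathcal G)\ge p_0$ and the following property. Suppose that $\nu$ is supported on $\mathcal G$, that $P_1,\dots,P_n\in\mathcal P$, and that
$$\mathbb D(\nu\|\mu)\le K,\qquad\frac1n\sum_i\|\nu_i-P_i\|_1\le\Delta .$$
Then, for large $n$,
$$\log|\mathcal M|\le n\Phi\Big(\Delta+c\sqrt{\tfrac{K+1}n}\Big)+K+c(n\Delta+\sqrt n)\log n .$$

Subsections A–C prove Lemma 3, and Subsection D applies it.

### A. The Set $\mathcal G$

Let the warden apply a fixed informationally complete measurement, with finitely many outcomes, to each output. Write $Q_x$ and $Q_0$ for the outcome distributions of $\rho_{E|x}$ and $\rho_0$. Let $\hat Q$ be the distribution of the outcome sequence $Z^n$ under the code. Define
$$\mathcal A\triangleq\{z^n:p_0\hat Q(z^n)\le Q_0^{\otimes n}(z^n)\}.$$
Then $Q_0^{\otimes n}(\mathcal A^c)\le p_0$, and covertness gives $\hat Q(\mathcal A^c)\le\delta+p_0$.

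Let $\mathcal G$ be the set of $\omega$ for which both $\mathbb P\{Z^n\in\mathcal A\mid\omega\}$ and the conditional probability of correct decoding are at least $p_0$. The sum of these two probabilities has mean at least $2-\epsilon-\delta-p_0=1+2p_0$. It is at most $2$ on $\mathcal G$ and at most $1+p_0$ elsewhere. Hence $\mu(\mathcal G)\ge p_0$.

### B. The Warden's Marginals

Let $y_i\triangleq\sum_x\nu_i(x)Q_x-Q_0$ and $\|y\|^2\triangleq\sum_i\|y_i\|_2^2$, with Euclidean norms. Define
$$F\triangleq\sum_i\big(y_i(Z_i)-\langle y_i,Q_0\rangle\big),\qquad f(\omega)\triangleq\mathbb E[F\mid\omega].$$
Then $\mathbb E_\nu f=\|y\|^2$. Given $\omega$, the $Z_i$ are independent, so $F$ has conditional variance at most $\|y\|^2$. We have
$$\frac{p_0}2\,e^{-\sqrt{2/p_0}\,\|y\|}\ \mathbb E_\mu[1_{\mathcal G}e^f]\overset{(a)}\le\mathbb E_{\hat Q}[1_{\mathcal A}e^F]\overset{(b)}\le\frac1{p_0}\mathbb E_{Q_0^{\otimes n}}e^F\overset{(c)}\le\frac1{p_0}e^{\|y\|^2/2},$$
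where

- $(a)$ follows from Chebyshev's inequality: given $\omega\in\mathcal G$, the events $Z^n\in\mathcal A$ and $F\ge f(\omega)-\sqrt{2/p_0}\,\|y\|$ hold together with probability at least $p_0/2$;
- $(b)$ follows from the definition of $\mathcal A$;
- $(c)$ is Hoeffding's lemma.

Since $\nu$ is supported on $\mathcal G$, Jensen's inequality gives $\mathbb E_\nu f\le\mathbb D(\nu\|\mu)+\log\mathbb E_\mu[1_{\mathcal G}e^f]$. Consequently,
$$\|y\|^2\le K+\log\frac2{p_0^2}+\sqrt{\frac2{p_0}}\,\|y\|+\frac{\|y\|^2}2,$$
so $\|y\|^2\le c(K+1)$. Informational completeness gives $\|\rho_E(\nu_i)-\rho_0\|_1\le c\|y_i\|_2$. By the Cauchy–Schwarz and triangle inequalities,
$$\frac1n\sum_i\|\rho_E(P_i)-\rho_0\|_1\le\Delta+c\sqrt{\frac{K+1}n}.\tag{13}$$

### C. The Number of Messages

Let $d_B$ be the dimension of $B$, and set
$$\sigma_i\triangleq\Big(1-\frac1n\Big)\rho_B(P_i)+\frac{\mathbb I}{nd_B},\qquad\sigma\triangleq\bigotimes_i\sigma_i,\qquad\lambda\triangleq\frac1{\sqrt n\log(nd_B)} .$$
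For $\lambda\in(0,1]$, the quantity $\operatorname{Tr}[\rho^{1+\lambda}\sigma^{-\lambda}]$ does not increase under measurements [18]. For $\omega\in\mathcal G$, this gives
$$p_0^{1+\lambda}\big(\operatorname{Tr}\sigma\Lambda_{\mathbf m(\omega)}\big)^{-\lambda}\le\prod_i\operatorname{Tr}\big[\rho_{B|x_i(\omega)}^{1+\lambda}\sigma_i^{-\lambda}\big].$$

We bound each factor using the classical representation of [19]. Write the spectral decompositions $\rho_{B|x}=\sum_ar_a|a\rangle\langle a|$ and $\sigma_i=\sum_bs_b|b\rangle\langle b|$. Let $Y$ equal $\log(r_a/s_b)$ with probability $r_a|\langle a|b\rangle|^2$. The factor is $\mathbb Ee^{\lambda Y}$, and
$$\mathbb EY=\mathbb D(\rho_{B|x}\|\sigma_i),\qquad Y\le\log(nd_B),\qquad\mathbb EY^2\le c\log^2n .$$
Since $e^u\le1+u+u^2$ for $u\le1$, the factor is at most $\exp(\lambda\mathbb EY+c\lambda^2\log^2n)$. Therefore
$$-\log\operatorname{Tr}\sigma\Lambda_{\mathbf m(\omega)}\le\sum_i\mathbb D(\rho_{B|x_i(\omega)}\|\sigma_i)+c\sqrt n\log n.\tag{14}$$
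It follows that
$$\begin{aligned}\log|\mathcal M|-K&\overset{(a)}\le H_\nu(\mathbf m)\overset{(b)}\le\mathbb E_\nu\big[-\log\operatorname{Tr}\sigma\Lambda_{\mathbf m}\big]\\&\overset{(c)}\le\sum_i\sum_xP_i(x)\,\mathbb D(\rho_{B|x}\|\sigma_i)+c(n\Delta+\sqrt n)\log n\\&\overset{(d)}\le\sum_iI(X;B)_{P_i}+c(n\Delta+\sqrt n)\log n,\end{aligned}$$
where

- $(a)$ follows from data processing, since $\mathbf m$ is uniform under $\mu$;
- $(b)$ holds because the numbers $\operatorname{Tr}\sigma\Lambda_{\mathbf m}$ form a probability distribution;
- $(c)$ follows from (14) and $0\le\mathbb D(\rho_{B|x}\|\sigma_i)\le\log(nd_B)$;
- $(d)$ holds because the inner sum equals $I(X;B)_{P_i}+\mathbb D(\rho_B(P_i)\|\sigma_i)$, and the last term is at most $-\log(1-1/n)$.

Together with (13) and the definition of $\Phi$, this proves Lemma 3.

### D. Wringing

Now assume private messages with helpers. The following is an $S$-fold form of the wringing step in [12]. Let $\Delta_0\triangleq n^{-1/3}$. Among product sets $\mathcal B=\prod_s\mathcal B_s$ of positive measure, choose one that maximizes
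$$\frac{\mu(\mathcal G\cap\mathcal B)}{\mu(\mathcal B)^{1-\Delta_0}}.$$
The whole space is a candidate, so the maximum is at least $p_0$. Hence $\mu(\mathcal B)^{\Delta_0}\ge p_0$ and $\mu(\mathcal G\cap\mathcal B)\ge p_0^{1/\Delta_0}$. The distribution $\nu\triangleq\mu(\cdot\mid\mathcal G\cap\mathcal B)$ therefore satisfies $\mathbb D(\nu\|\mu)\le n^{1/3}\log(1/p_0)$.

By maximality, every product set $\mathcal B'\subseteq\mathcal B$ satisfies
$$\nu(\mathcal B')\le\mu(\mathcal B'\mid\mathcal B)^{1-\Delta_0}\le\mu(\mathcal B'\mid\mathcal B)+\Delta_0,$$
where the last step is the weighted arithmetic-geometric mean inequality.

The event that the $S$ private transmitters send given symbols at time $i$ is a product set. Under $\mu(\cdot\mid\mathcal B)$, these symbols are independent. Their joint distribution under $\nu$ is thus within $2|\mathcal X|\Delta_0$ of a product distribution in $\ell_1$ norm. Append to this product the conditional distribution of the helpers' symbols under $\nu$, chosen arbitrarily where it is undefined. This gives $P_i\in\mathcal P$ with $\|\nu_i-P_i\|_1\le2|\mathcal X|\Delta_0$.

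Lemma 3 with $K=O(n^{1/3})$ and $\Delta=O(n^{-1/3})$ proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

We use the set $\mathcal G$ of Lemma 3. Let $r\triangleq\lceil n^{1/S}\rceil$. For each $s$, draw a list of $2r$ independent copies of $\omega_s$. Let $\mathcal E$ be the event that all $(2r)^S$ tuples with one entry from each list lie in $\mathcal G$.

Replacing one variable by $2r$ independent copies raises the conditional probability of such an event, given the other variables, to the power $2r$. Applying Jensen's inequality $S$ times gives $\mathbb P(\mathcal E)\ge p_0^{(2r)^S}$. From now on, condition on $\mathcal E$. The resulting distribution is invariant under separate permutations of the lists.

Let $H$ consist of the first $r$ entries of every list. Given $H$, all tuples formed from the second halves have the same distribution $\nu^H$, which is supported on $\mathcal G$. The second halves split into $r$ disjoint tuples, which were independent before conditioning. The chain rule and superadditivity of relative entropy give
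$$r\,\mathbb E\,\mathbb D(\nu^H\|\mu)\le-\log\mathbb P(\mathcal E)\le(2r)^S\log(1/p_0).\tag{15}$$

Let $P_i^H$ be the empirical distribution of $x_i$ over the $r^S$ tuples formed from the first halves. It belongs to $\mathcal P$, with each $U_s$ uniform on $[r]$. Define $P_i'$ in the same way from the second halves. Then $\mathbb E[P_i'\mid H]=\nu_i^H$.

Fix the lists and permute each of them uniformly at random. For every $x$, the variables $P_i^H(x)$ and $P_i'(x)$ then have the same mean. Reveal the $S$ permutations one at a time. Each resulting martingale increment is the error of an average of $r$ numbers in $[0,1]$ sampled without replacement, so its variance is at most $1/(4r)$. Both variables thus have variance at most $S/(4r)$. By permutation invariance and Jensen's inequality,
$$\mathbb E\|\nu_i^H-P_i^H\|_1\le\mathbb E\|P_i'-P_i^H\|_1\le|\mathcal X|\sqrt{S/r}.\tag{16}$$

By (15), (16), and Markov's inequality, some value of $H$ satisfies the hypotheses of Lemma 3 with $K=O(r^{S-1})=O(n^{1-1/S})$ and $\Delta=O(n^{-1/(2S)})$. This proves Theorem 3. ∎
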